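\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cv}{\mathbf c}
\newcommand{\ev}{\mathbf e}
\newcommand{\rv}{\mathbf r}
\newcommand{\xv}{\mathbf x}
\newcommand{\Pb}{\overline{P}_0}
\newcommand{\Eb}{\overline{E}}

\title{A short proof of the limit theorem for concentric subspheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The axis of a rotational deformation can be estimated by fitting concentric subspheres to directional data. Jung (2016) stated that the least-squares fit is consistent and asymptotically normal for each of four loss functions. We write the four losses in one form and give a short direct proof, which applies the ordinary law of large numbers and central limit theorem at fixed parameter values only. Existence, consistency and, for the slicing loss, normality are obtained under the original hypotheses. For the other three losses the normality statement is false as printed. We give counterexamples and show that our proof covers every case in which the statement is true.
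\end{abstract}

\section{Introduction}

When a solid object is twisted or bent about an axis, the direction vectors attached to it travel along circles centered on that axis. \citet{Schulz2015} used this fact to recover the axis from data. Let $S^m$, $m\ge2$, be the unit sphere of $\Real^{m+1}$, with geodesic distance $\theta(\xv,\cv)=\arccos(\xv^T\cv)$. An axis $\cv\in S^m$ and radii $\rv\in(0,\pi)^K$ determine the concentric subspheres
$$[\cv,\rv]=\{(\xv_1,\dots,\xv_K)\in(S^m)^K:\theta(\xv_j,\cv)=r_j \text{ for all } j\}.$$
Let $X,X_1,X_2,\dots$ be i.i.d.\ in $(S^m)^K$, and let $\rho(X,p)$ be the residual of $X$ at $p=(\cv,\rv)$. A sample fit $\mu_n$ and a population fit $\mu$ minimize, respectively,
\begin{equation}\label{eq:F}
F_n(p)=\frac1n\sum_{i=1}^n\rho^2(X_i,p)\qquad\text{and}\qquad F(p)=\E\rho^2(X,p).
\end{equation}

The main theorem of \citet[Theorem 3]{Jung2016} asserts that $\mu$ exists, that $\mu_n$ is strongly consistent, and that in every chart the error multiplied by the Hessian of $F$ is asymptotically normal. It does not assume that the Hessian is invertible. This note gives a short proof, with the following outcome.

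\begin{prop}\label{prop:summary}
Under the hypotheses of Theorem~\ref{thm:main}, including uniqueness of the population fit, the sample fits can be chosen so that
\begin{enumerate}
\item[i)] $\mu_n\to\mu$ almost surely;
\item[ii)] the asserted normal limit (\ref{eq:clt}) holds in every chart if and only if the distance from $\mu_n$ to $\mu$ is $o_p(n^{-1/4})$. This is the case whenever the Hessian is invertible, and always for the slicing loss.
\end{enumerate}
\end{prop}

The qualification in ii) is absent from the original statement, and it cannot be removed. For each of the other three losses, Proposition~\ref{prop:sharp} gives a distribution on $S^2$ that meets all the original hypotheses and for which (\ref{eq:clt}) fails in every chart. Confidence regions for the axis based on (\ref{eq:clt}) therefore need a condition beyond uniqueness.

The original proof goes through the general theory of Fr\'echet means \citep{Ziezold1977,BP2003,Huckemann2011a,Huckemann2011b}. Ours, in Section~\ref{sec:proof}, invokes none of those theorems. Existence comes from one identity, consistency from one inequality, and normality from a second inequality. Remarks~\ref{rem:compare} and \ref{rem:smeary} compare it with earlier arguments and credit the classical ideas in it.

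\section{Fitting concentric subspheres}\label{sec:loss}

\citet{Jung2016} considers four residuals of a point $\xv\in S^m$ from a subsphere $[\cv,r]$. Each can be written as
$$|h(\theta)-h(r)|,\qquad \theta=\theta(\xv,\cv),$$
for a smooth, 1-Lipschitz curve $h:[0,\pi]\to\mathbb C$, as listed in Table~\ref{tab:loss}. For the extrinsic residual this holds because the chord from $\xv$ to a nearest point of $[\cv,r]$ subtends the angle $|\theta-r|$. In the other three cases $h$ is real and strictly monotone.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
Name & Symbol & Definition & $h(t)$\\ \hline
Intrinsic & $\rho_I$ & geodesic distance from $\xv$ to $[\cv,r]$ & $t$\\
Extrinsic & $\rho_E$ & Euclidean distance from $\xv$ to $[\cv,r]$ & $e^{\mathrm i t}$\\
Naive extrinsic & $\rho_N$ & $\bigl|\norm{\xv-\cv}-2\sin(r/2)\bigr|$ & $2\sin(t/2)$\\
Slicing & $\rho_S$ & $|\xv^T\cv-\cos r|$ & $\cos t$
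\end{tabular}
\caption{The four residuals and their curves.}\label{tab:loss}
\end{table}

For $X=(X_{(1)},\dots,X_{(K)})$ put $\theta_j=\theta(X_{(j)},\cv)$ and $z_j=\E h(\theta_j)$. The loss in (\ref{eq:F}) is $\rho^2(X,(\cv,\rv))=K^{-1}\sum_j|h(\theta_j)-h(r_j)|^2$. Splitting its mean into variance and squared bias gives
\begin{equation}\label{eq:split}
F(\cv,\rv)=\frac1K\sum_{j=1}^K\Bigl\{\E|h(\theta_j)-z_j|^2+|z_j-h(r_j)|^2\Bigr\}.
\end{equation}

We use the two hypotheses of \citet{Jung2016}. The first is that $X$ is \emph{non-degenerate}: each $X_{(j)}$ has positive geodesic variance, that is, none is almost surely constant. The second keeps the data away from the population axis. Call $\cv_0$ an \emph{optimal axis} if it minimizes $\inf_{\rv}F(\cv,\rv)$.
\begin{itemize}
\item[(A1)] For each optimal axis $\cv_0$ there is an $\epsilon>0$ such that, almost surely, $\epsilon\le\theta(X_{(j)},\cv_0)\le\pi-\epsilon$ for all $j$.
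\end{itemize}

\begin{remark}
The original (A1) refers to the true axis. Since the existence of a population fit is one of the conclusions, we have defined that axis without presupposing it. This point matters only for $\rho_E$, and only if some $X_{(j)}$ is carried by two antipodal points; see Remark~\ref{rem:A1}.
\end{remark}

\section{Main Results}

\subsection{The parameter space}

The parameter $p=(\cv,\rv)$ ranges over the manifold $P_0=S^m\times(0,\pi)^K$ of dimension $\nu=m+K$. This is a dense open subset of the compact space $\Pb=S^m\times[0,\pi]^K$, which carries the product metric
$$d_1\bigl((\cv,\rv),(\tilde\cv,\tilde\rv)\bigr)=\{\theta(\cv,\tilde\cv)^2+\norm{\rv-\tilde\rv}^2\}^{1/2}.$$
The loss is defined on all of $\Pb$. Each residual is at most $\pi$ and changes by at most $2d_1(p,q)$ when $p$ is replaced by $q$. Hence, for every $x\in(S^m)^K$,
\begin{equation}\label{eq:lip}
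|\rho^2(x,p)-\rho^2(x,q)|\le4\pi\,d_1(p,q).
\end{equation}

The points $p$ and $p^*=(-\cv,\pi-r_1,\dots,\pi-r_K)$ describe the same subspheres. As in \citet{Jung2016}, put $[p]=\{p,p^*\}$ and $d(p,q)=\min\{d_1(p,q),d_1(p,q^*)\}$. We need only that $d\le d_1$, with equality for nearby points, and $p_n\to p$ will mean convergence in $d_1$. The identity $\rho(x,p^*)=\rho(x,p)$ holds for $\rho_I$, $\rho_E$ and $\rho_S$, but not for $\rho_N$.

\subsection{Consistency and asymptotic normality}

Let $E$ and $E_n$ be the sets of minimizers of $F$ and $F_n$ in $P_0$, and let $[E]=\{[p]:p\in E\}$. A \emph{selection} is a sequence of measurable random points $\mu_n$ such that, almost surely, $\mu_n\in E_n$ for all large $n$.

A \emph{chart at} $\mu\in E$ is a smooth local chart $\phi$ of $P_0$ with $\phi(\mu)=0$. With $\nabla$ and $H$ denoting the gradient and Hessian in that chart, put
$$A_\phi=\E\{H\rho^2(X,\mu)\},\qquad \Sigma_\phi=\Cov\{\nabla\rho^2(X,\mu)\}.$$
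We shall see that $A_\phi$ is the Hessian of $F$ at a critical point, so its invertibility does not depend on $\phi$. If $\mu_n\to\mu$ in probability, then $\phi(\mu_n)$ is defined with probability tending to one, and we set it to $0$ otherwise.

\begin{thm}\label{thm:main}
Let $\rho$ be any of the four residuals and let $X$ be non-degenerate. Unless $\rho=\rho_S$, assume (A1). Then
\begin{enumerate}
\item[i)] $E$ is non-empty and compact;
\item[ii)] almost surely, $E_n$ is non-empty and compact for all large $n$, and
$$\lim_{n\to\infty}\max_{p_n\in E_n}\min_{p\in E}d(p,p_n)=0.$$
\end{enumerate}
If moreover $[E]=\{[\mu]\}$, where $\mu\in E$, then
\begin{enumerate}
\item[iii)] some selection converges to $\mu$ almost surely. Any selection with $\mu_n\to\mu$ in probability satisfies
\begin{equation}\label{eq:clt}
\sqrt n\,A_\phi\{\phi(\mu_n)-\phi(\mu)\}\longrightarrow N_\nu(0,\Sigma_\phi)\quad\text{in distribution}
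\end{equation}
in every chart $\phi$ at $\mu$, provided that one of the following holds:
$$\text{(a) } \rho=\rho_S;\qquad\text{(b) } A_\phi \text{ is invertible};\qquad\text{(c) } d(\mu_n,\mu)=o_p(n^{-1/4}).$$
\end{enumerate}
\end{thm}

The original theorem has no proviso in iii). The next result shows that the proviso excludes no case in which the original conclusion holds, and that it is needed. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{prop}\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[i)] In the setting of Theorem~\ref{thm:main} iii), if $\mu_n\to\mu$ in probability and (\ref{eq:clt}) holds in every chart at $\mu$, then (c) holds.
\item[ii)] Let $m=2$ and $K=1$. For each of $\rho_I$, $\rho_E$ and $\rho_N$ there is a non-degenerate $X$ satisfying (A1) and $[E]=\{[\mu]\}$ such that (\ref{eq:clt}) fails for every selection and every chart at $\mu$.
\end{enumerate}
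\end{prop}

Proposition~\ref{prop:summary} follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp} i).

\begin{remark}\label{rem:compare}
\citet{Jung2016} proves that $d$ is a metric on the quotient, proves a theorem comparing two notions of consistency for sets, and then applies the strong law of \citet{Huckemann2011b} and the central limit theorem of \citet{Huckemann2011a}. \citet{HE2018} develop a general theory that includes nested subspheres. The shortest alternative we know of combines a strong law based on uniform convergence \citep[Appendix 2 of the arXiv version]{Schotz2022} with Theorem 2.2 of \citet{BL2017}, which assumes an invertible Hessian and controls sample Hessians at random intermediate points. On that route one must still exclude the radii $0$ and $\pi$ and choose between $p$ and $p^*$, for each loss.

The proof below treats the four losses together through (\ref{eq:split}). It needs no quotient metric, no theory of set convergence, and no uniform law of large numbers for the loss or its Hessian. Its two inequalities are classical, and we claim no new general method. The use of a countable dense set goes back at least to \citet{Ziezold1977}. The Taylor expansion with bounded third derivatives is that of \citet{Cramer1946}; see also \citet[Theorem 5.41]{vdV1998}. The device used for measurability is standard too. We have not found Proposition~\ref{prop:sharp} in the literature.
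\end{remark}

\begin{remark}\label{rem:smeary}
For ordinary Fr\'echet means on spheres, singular Hessians are known to occur and to slow the convergence \citep{EH2019}, even when the data avoid the cut locus \citep{Eltzner2022}. Proposition~\ref{prop:sharp} ii) carries this idea over to subspheres. \citet{Nakabayashi2026} shows that for such means the gradient of $F$ at the estimator remains asymptotically normal. The left side of (\ref{eq:clt}) involves only the linear part of that gradient.
\end{remark}

\section{Technical details}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $\Eb$ and $\Eb_n$ be the sets of minimizers of $F$ and $F_n$ in $\Pb$. By (\ref{eq:lip}) they are non-empty and compact. Since $P_0$ is dense, $E=\Eb\cap P_0$ and $E_n=\Eb_n\cap P_0$.

\begin{proof}[Proof of i)]
Let $(\cv,\rv)\in\Eb$. By (\ref{eq:split}), $h(r_j)$ is a point of the curve $h$ nearest to $z_j=\E h(\theta_j)$. If $h$ is real, then $z_j$ lies strictly between $h(0)$ and $h(\pi)$, because $X_{(j)}$ is not constant; so $h(r_j)=z_j$. If $h(t)=e^{\mathrm it}$, then $\operatorname{Im}z_j>0$ by (A1); so $r_j=\arg z_j$. In both cases $0<r_j<\pi$. Thus $E=\Eb$.
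\end{proof}

\begin{proof}[Proof of ii)]
Fix $\mu\in E$ and a countable dense set $D\subset\Pb$ containing $\mu$. Outside one null set, the strong law gives $F_n(q)\to F(q)$ for all $q\in D$. Suppose that $p_n\in\Eb_n$ and $p_n\to p$ along a subsequence. By (\ref{eq:lip}),
$$F_n(q)-4\pi\,d_1(q,p_n)\le F_n(p_n)\le F_n(\mu),\qquad q\in D.$$
Letting $n\to\infty$ along the subsequence, and then $q\to p$, gives $F(p)\le F(\mu)$. So $p\in\Eb=E$. By compactness of $\Pb$, every neighborhood of $E$ therefore contains $\Eb_n$ for large $n$. One such neighborhood is $P_0$, so eventually $E_n=\Eb_n$. The limit follows from $d\le d_1$.
\end{proof}

\begin{proof}[Proof of iii)]
\emph{The selection.} Take a space-filling curve $\gamma$ from $[0,1]$ onto $\Pb$, and let $t_n$ be the least $t$ with $\gamma(t)\in\Eb_n$. Since the loss is jointly continuous, $t_n$ is a lower semicontinuous function of the sample. So $p_n=\gamma(t_n)$ is measurable, and by the preceding proof it approaches $E\subset\{\mu,\mu^*\}$ in $d_1$ almost surely.

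For $\rho\ne\rho_N$, let $\mu_n$ be the one of $p_n,p_n^*$ nearer to $\mu$ in $d_1$, taking $p_n$ in a tie. For $\rho_N$ with $E=\{\mu\}$, let $\mu_n=p_n$. For $\rho_N$ with $E=\{\mu,\mu^*\}$, the equations $z_j=h(r_j)$ at $\mu=(\cv,\rv)$ and at $\mu^*$ are the imaginary and real parts of $\E e^{\mathrm i\theta_j/2}=e^{\mathrm ir_j/2}$. This forces $\theta_j=r_j$ almost surely, so $F_n(\mu)=0$ and we take $\mu_n=\mu$. In each case $\mu_n\to\mu$ almost surely.

\emph{The limit law.} Let $\mu_n\to\mu$ in probability be a selection. Fix a chart $\phi$, regard $F$ and $F_n$ as functions of $u=\phi(p)$, and write $A=A_\phi$ and $u_n=\phi(\mu_n)$. The function $h(\arccos y)$ is smooth on $(-1,1)$, and for $\rho_S$ it equals $y$. Hence, using (A1) when $\rho\ne\rho_S$, the $u$-derivatives of the loss up to order three are almost surely bounded by a constant on a fixed ball about $0$. We may thus differentiate under the expectation, which gives $\E\nabla\rho^2(X,\mu)=\nabla F(0)=0$ and $A=HF(0)$. By the central limit theorem,
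$$Z_n:=\sqrt n\,\nabla F_n(0)\longrightarrow N_\nu(0,\Sigma_\phi),\qquad A_n:=HF_n(0)=A+O_p(n^{-1/2}).$$
With probability tending to one, $u_n$ lies inside the ball and $\nabla F_n(u_n)=0$. Taylor's formula then gives $\norm{\nabla F_n(0)+A_nu_n}\le C\norm{u_n}^2$ with a non-random $C$, so that
\begin{equation}\label{eq:key}
\norm{\sqrt n\,Au_n+Z_n}\le\sqrt n\,\norm{u_n}\bigl(\norm{A_n-A}+C\norm{u_n}\bigr).
\end{equation}
By Slutsky's lemma it suffices that the right side be $o_p(1)$.

Under (c) this is immediate, since $\norm{\phi(p)}$ is comparable to $d(p,\mu)$ near $\mu$.

Under (b) the right side is $o_p(1)\norm{\sqrt nAu_n}$. So (\ref{eq:key}) gives $\norm{\sqrt nAu_n}\le2\norm{Z_n}$ with probability tending to one, and the right side is again $o_p(1)$.

Finally, (a) implies (b). For $\rho_S$, (\ref{eq:split}) reads $F=\cv^TV\cv+\norm w^2/K$, where $V=K^{-1}\sum_j\Cov(X_{(j)})$ and $w_j=\cos r_j-\cv^T\E X_{(j)}$. For each $\cv$ the value $w=0$ is attained, so uniqueness of $[\mu]$ forces the eigenvalues of $V$ to satisfy $\lambda_0<\lambda_1\le\dots\le\lambda_m$. Let $v_0,\dots,v_m$ be the coordinates of $\cv$ in a corresponding orthonormal eigenbasis. Since $\sin r_j\neq0$, $(v_1,\dots,v_m,w)$ is a chart at $\mu$. In it,
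$$F=\lambda_0+\sum_{k=1}^m(\lambda_k-\lambda_0)v_k^2+\norm w^2/K,$$
whose Hessian is invertible.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}[Proof of i)]
Keep the notation above. By (\ref{eq:split}), the value of $\partial^2F/\partial r_1^2$ at $\mu$ is $2h'(r_1)^2/K$ if $h$ is real and $2|z_1|/K$ otherwise. Both are positive, so $A\ne0$, and we can choose $a\in\Real^\nu$ with $\norm{Aa}=1$.

For $t>0$, the map $\phi_t=\phi+t\norm\phi^2a$ is a chart on a small neighborhood of $\mu$. It has the same differential at $\mu$ as $\phi$, and $\nabla F(0)=0$, so it has the same matrices $A$ and $\Sigma_\phi$. With probability tending to one,
$$t\sqrt n\,\norm{u_n}^2=\norm{\sqrt nA\phi_t(\mu_n)-\sqrt nA\phi(\mu_n)}.$$
Applying (\ref{eq:clt}) in both charts gives, for $\delta>0$ and $Z\sim N_\nu(0,\Sigma_\phi)$,
$$\limsup_{n\to\infty}\Pr(\sqrt n\,\norm{u_n}^2\ge\delta)\le2\Pr(\norm Z\ge t\delta/2).$$
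Letting $t\to\infty$ yields $u_n=o_p(n^{-1/4})$, which is (c).
\end{proof}

\begin{proof}[Proof of ii)]
Heavy atoms at the poles $\pm\ev_3$ will hold the axis on the equator. A light mass on two parallels will make $F$ grow only to fourth order along the equator.

\emph{The distribution.} Define $g$ on $[-1,1]$ and a trigonometric polynomial $T(t)=\sum_lT_l\cos lt$ by
$$\begin{array}{lll}
\rho_I: & g(y)=\arcsin^2y, & T(t)=\sin^4t,\\[2pt]
\rho_E: & g(y)=2-2\sqrt{1-y^2}, & T(t)=\sin^4t,\\[2pt]
\rho_N: & g(y)=\sqrt2-\sqrt{2-2y},\quad & T(t)=(1-\cos t)^2+16(1+\cos t)\sin^4t.
\end{array}$$
In each case $T\ge0$, $T(t)=O(t^4)$ at $0$, and $T_1=0$. In the last case the two summands contribute $-2$ and $2$ to $T_1$.

The power series $g(y)=\sum_{l\ge1}g_ly^l$ has non-negative coefficients, with $g_l>0$ for all even $l$, and for all $l$ in the case of $\rho_N$. Powers of $\cos s$ have non-negative cosine coefficients, the top one being positive. Hence $g(\cos s/\sqrt2)=\sum_{l\ge0}k_l\cos ls$ with $k_l>0$ whenever $g_l>0$. For small $\delta>0$, let $\alpha$ be an angle with the positive density
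$$\frac1{2\pi}\Bigl\{1+2\delta\sum_{l\ge2,\ T_l\ne0}\frac{T_l}{k_l}\cos l\alpha\Bigr\}.$$
Let $Y=(\cos\alpha,\sin\alpha,\sigma)/\sqrt2$, where $\sigma$ is an independent fair sign. Let $X$ be distributed as $Y$ with probability $\eta\in(0,1)$, and equal to each of $\pm\ev_3$ with probability $(1-\eta)/2$. Then $X$ is non-degenerate. Put $G(\cv)=\E g(X^T\cv)$.

\emph{Uniqueness and (A1).} For $\rho_I$ and $\rho_E$, the density of $\alpha$ has period $\pi$, so $X$ and $-X$ have the same law. By (\ref{eq:split}) the only best radius for any $\cv$ is then $\pi/2$, and $F(\cv,\pi/2)=G(\cv)$. For $\rho_N$ we have $\E X=0$ and $\E\norm{X-\cv}=\sqrt2-G(\cv)\in(0,2)$, so
$$F(\cv,r)=2+h(r)^2-2h(r)\{\sqrt2-G(\cv)\},\qquad\min_rF(\cv,r)=2-\{\sqrt2-G(\cv)\}^2,$$
and the best radius is again unique. In all three cases the optimal axes are the minimizers of $G$.

Write $\cv(t,s)=(\sqrt{1-s^2}\cos t,\sqrt{1-s^2}\sin t,s)$ and $G_Y(t,s)=\E g(Y^T\cv(t,s))$. Orthogonality of the cosines gives
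$$G_Y(t,0)=\E g(\cos(\alpha-t)/\sqrt2)=k_0-\delta T_0+\delta T(t).$$
The function $G_Y$ is bounded and even in $s$. It is smooth for $|s|\le1/2$, where $|Y^T\cv|$ stays away from $1$. Hence $G_Y(t,s)\ge G_Y(t,0)-Cs^2$ for all $t,s$ and some constant $C$. Also $\{g(s)+g(-s)\}/2\ge g_2s^2$. Therefore
$$G(\cv(t,s))\ge\eta(k_0-\delta T_0)+\eta\delta\,T(t)+\{(1-\eta)g_2-\eta C\}s^2,$$
with equality at $s=0$. Fix $\eta$ so small that the coefficient of $s^2$ is positive. The optimal axes are then given by $s=0$ and $T(t)=0$. They are $\pm\ev_1$ for $\rho_I$ and $\rho_E$, and $\ev_1$ alone for $\rho_N$. Thus $[E]=\{[\mu]\}$ with $\mu=(\ev_1,r_0)$ for some $r_0\in(0,\pi)$. The support of $X$ misses the equator, so (A1) holds.

\emph{Failure of (\ref{eq:clt}).} Take any chart $\phi$ at $\mu$, and let $v$ be the velocity at $t=0$, in that chart, of the curve $p(t)=(\cv(t,0),r_0)$. The difference $F(p(t))-F(\mu)$ is a constant multiple of $T(t)=O(t^4)$, so $v^TA_\phi v=0$. As $A_\phi$ is positive semidefinite, $v^TA_\phi=0$. The inner product of $v$ with the left side of (\ref{eq:clt}) is therefore identically zero.

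On the other hand, let $L(y)=|h(\arccos y)-h(r_0)|^2$. In $(-1,1)$ the derivative $L'$ vanishes only at $\cos r_0$. Hence
$$v^T\nabla\rho^2(Y,\mu)=\frac{d}{dt}L\Bigl(\frac{\cos(\alpha-t)}{\sqrt2}\Bigr)\Big|_{t=0}=\frac{\sin\alpha}{\sqrt2}\,L'\Bigl(\frac{\cos\alpha}{\sqrt2}\Bigr)\ne0$$
almost surely. So the centered variable $v^T\nabla\rho^2(X,\mu)$ is non-zero with positive probability, and $v^T\Sigma_\phi v>0$. Thus (\ref{eq:clt}) cannot hold.
\end{proof}

\begin{remark}\label{rem:A1}
Parts i) and ii) of Theorem~\ref{thm:main} use (A1) only for $\rho_E$, and only to know that no $X_{(j)}$ is carried by $\{\pm\cv_0\}$ for an optimal axis $\cv_0$. Outside that case the optimal axes are exactly the axes of the points of $E$. That case does have to be excluded. Take $m=K=2$, let $X_{(1)}$ be uniform on $\{\pm\ev_1,\pm\ev_2\}$, and let $X_{(2)}$ equal $\ev_3$ or $-\ev_3$ with probabilities $9/10$ and $1/10$. For $\rho_E$ we have $\inf_\rv F(\cv,\rv)=2-|z_1|-|z_2|$. With $b=c_1^2+c_2^2$,
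$$|z_1|=\tfrac12\Bigl(\sqrt{1-c_1^2}+\sqrt{1-c_2^2}\Bigr)\le1-\frac b4,\qquad|z_2|=\frac{\sqrt{16+9b}}5\le\frac45+\frac{9b}{40},$$
with equality at $b=0$. So the optimal axes are $\pm\ev_3$. There $z_2=\pm4/5$, the best $r_2$ is $0$ or $\pi$, and $E$ is empty.
\end{remark}

\end{document}
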